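# Start Far, Finish First: Hot Starts for the Local Gauss-Southwell Rule in Asynchronous Decentralized Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** In set-wise Gauss-Southwell coordinate descent (SGS-CD), a random node of a network activates and updates the dual variable of its edge of largest disagreement. Existing analyses allow an arbitrary initial point. They give a rate governed by the connectivity of the network, and a gain over uniform neighbor sampling of at most the maximum degree. We ask whether the initial point can change the rate, and show that for averaging it can. The nodes should start deliberately *far* from the optimum, at a point that depends on the data only through a bound on their spread. With a small constant stepsize, such a *hot start* gives a speedup of order $n^2$ over uniform sampling on an even cycle, whose degree is two. With a sparse random hot start and i.i.d. stepsizes, SGS-CD reaches accuracy $\delta\ge e^{-n}$ in $O(n\log n\,\log(n/\delta))$ iterations on every $N$-regular graph whose two-step conductance is at least $CN^{-1/13}\log^3 n$. This bound contains no spectral gap and is optimal up to logarithms. On suitable ring lattices it is polynomially smaller than the guarantees of accelerated gossip, and than what any neighbor selection rule with stepsizes at most $1/2$ can achieve from the zero initialization.

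## 1 Introduction

Consider $n$ nodes that communicate over a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ and want to solve

$$\underset{\theta\in\mathbb R}{\text{minimize}}\quad\sum_{i=1}^n f_i(\theta),\qquad f_i(\theta)=\tfrac12(\theta-a_i)^2. \tag{1}$$

The solution is the average $\bar a$ of the data. All the difficulty of this problem comes from the network, which makes it the standard test for decentralized methods.

Costantini, Liakopoulos, Mertikopoulos and Spyropoulos [1] solve such problems by coordinate descent on a dual with one variable per edge. The activated node updates either a uniformly random incident edge (SU-CD) or the incident edge with the largest partial derivative in absolute value (SGS-CD). Their analysis places the ratio of the two rates between 1 and the maximum degree $N_{\max}$, and their simulations fall in this range.

Both algorithms leave the initial dual vector $\lambda^0$ unspecified. For SU-CD little is lost by this: the iteration is linear, so whatever $\lambda^0$ adds evolves independently of the data. The greedy rule is nonlinear, and what $\lambda^0$ adds decides which edges are used. This leads us to ask: *can the nodes improve the rate of the greedy rule by choosing where to start, without looking at their data?*

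They can. We use $\lambda^0$ to give some nodes very large positive or negative values. These nodes attract all the greedy choices. Since the most extreme value in sight is always reduced first, their magnitudes stay synchronized across the network. They then shrink together at a rate set by the stepsize, and the error due to the data shrinks with them.

There are three obstacles to a proof: (i) the synchronization must be much finer than a single update, (ii) it must cross the bottlenecks of the graph, and (iii) it must survive long after the artificial values have fallen below the original data.

We make the following contributions.

- For SGS-CD with a small constant stepsize $\eta$, we give a hot start with rate at least $3\eta/n$ on every graph that has a connected regular bipartite spanning subgraph (Theorem 1). Hence no function of $N_{\max}$ bounds the speedup along actual trajectories.
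- Our main result is a sparse hot start which, with i.i.d. stepsizes, has rate $\Omega(1/(n\log n))$ on every $N$-regular graph of two-step conductance at least $CN^{-1/13}\log^3n$ (Theorem 2).
- We exhibit networks where this takes $O(n\log^2 n)$ iterations, while about $n^{8/7}$ are necessary without the hot start or without state-dependent selection (Corollary 1).

## 2 Related work

On problem (1) with stepsize $1/2$, SU-CD is randomized gossip [4] and SGS-CD is greedy gossip with eavesdropping [3]. Greedy selection is also studied in [5, 6] and in the journal version [2] of [1]. The rates in [1–3] come from the worst-case progress of one iteration, which for averaging is, up to normalization, the constant $\lambda_\infty$ of [7].

The closest result is Theorem 4 of [3], which shows that this progress exceeds that of randomized gossip by a factor of at most $N_{\max}$. The authors note that this only compares two upper bounds, and report that simulations follow it. We show that trajectories can avoid the worst case for a very long time, whatever the data.

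Momentum improves the rate $\rho$ of randomized gossip to order $\sqrt{\rho/n}$ on sufficiently homogeneous graphs [8, 9], which still depends on the spectral gap. Other fast protocols average along routed paths [10] or over entire neighborhoods [11]. Here each iteration updates one edge and uses no memory or routing.

Faster relaxation from a more distant state is known in physics as the Mpemba effect. In linear Markov models, a better exponent requires the initial state to have no component along the slowest mode [12], whereas our effect holds on an open set of initial states. The mean dynamics of SGS-CD is the subgradient flow of a homogeneous convex function, and such flows have nonlinear eigenvectors as asymptotic profiles [13]. Theorem 1 can be read as a stability result for the fastest one. Noise has also been injected into gossip for privacy [14].

Our proofs borrow exponential potentials from graphical balanced allocation [15] and a greedy covering from the graph container method of Kleitman–Winston and Sapozhenko (see [16]).

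## 3 Dual formulation

Let $A$ be the incidence matrix of $\mathcal G$, let $\mathcal N_i$ be the set of neighbors of $i$, and write $\mathcal N(W)=\bigcup_{i\in W}\mathcal N_i$. The dual objective of [1] is $F(\lambda)=\sum_i f_i^*((A\lambda)_i)$. For problem (1), the local estimates are $\theta=a+A\lambda$. The error $x=\theta-\bar a\mathbf 1$ sums to zero, and $F(\lambda)-\min F=\frac12\|x\|_2^2$.

A coordinate step of size $\eta^k$ on the edge $(i,j)$ is the simultaneous update

$$x_i\leftarrow x_i-\eta^k(x_i-x_j),\qquad x_j\leftarrow x_j+\eta^k(x_i-x_j). \tag{2}$$

In SGS-CD, $i$ is uniform and $j\in\mathcal N_i$ maximizes $|x_i-x_j|$, with ties broken by a fixed rule. We assume that the nodes know some $R>0$ with $|a_i-\bar a|\le R$ for all $i$. Our iteration counts depend only logarithmically on $R$. A prime on a state variable denotes its value after one more iteration.

A test-function argument shows the barrier we want to pass. For even $N$ with $4\le N<n$, the *ring lattice* joins the elements of $\mathbb Z_n$ at cyclic distance at most $N/2$.

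**Lemma 1.** On the ring lattice, let $\psi_i=\cos(2\pi i/n)$ and $k\le n^3/(4\pi^2N^2)$, and let all stepsizes lie in $[0,1/2]$.

(a) If $a=\psi$ and $\lambda^0=\mathbf 0$, then $\|x^k\|_\infty\ge1/4$ for every sequence of edges.

(b) If $\lambda^0$, the edges and the stepsizes are chosen independently of the data, then for one of the inputs $a=\pm\psi$ we have $\|x^k\|_\infty\ge1/4$ with probability at least $1/2$.

*Proof.* (a) An update that transfers an amount $t$ lowers $\|x\|_2^2$ by at least $2t^2$ and changes $\langle\psi,x\rangle$ by at most $\pi N|t|/n$. Since $\|\psi\|_2^2=n/2$, the squared transfers sum to at most $n/4$. By Cauchy-Schwarz,
$$\langle\psi,x^k\rangle\ge \frac n2-\frac{\pi N}{n}\sqrt{\frac{kn}4}\ge\frac n4 .$$
(b) With the same randomness, the runs on $\psi$ and $-\psi$ differ by twice a run covered by (a). ∎

## 4 Hot-Started Set-wise Coordinate Descent

We analyze two initializations. The first shows the mechanism in its simplest form but needs a small stepsize. The second gives a near-optimal iteration count.

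### 4.1 Two-level hot start

Suppose that $\mathcal G$ has a connected regular bipartite spanning subgraph, as does every Hamiltonian graph of even order. Let $\sigma\in\{\pm1\}^n$ indicate its two sides, which have equal size. Choose $\lambda^0$ of constant magnitude on the edges of this subgraph, and zero elsewhere, so that $A\lambda^0=21nR\,\sigma$.

Write $x=M\sigma+z$ with $z\perp\sigma,\mathbf 1$. Put $Y=\|z\|_2/M$ and $Y_*=1/(10\sqrt n)$.

**Lemma 2.** Let the stepsize be $\eta\le1/(200n^2)$. If $M>0$ and $Y\le Y_*$, then $0<M'\le(1-3\eta/n)M$ and $|Y'-Y|\le4\eta$. If also $Y\ge Y_*/2$, then $\mathbb E[Y'\mid x]\le Y-\eta n^{-3/2}$.

*Proof.* Let $u_i=\sigma_iz_i/M$. Then $\|u\|_\infty\le1/10$, and $u$ sums to zero on each side. An activated node $i$ picks a neighbor $j(i)$ on the opposite side with the largest value of $u$. Their disagreement is $M(2+d_i)$, where $d_i=u_i+u_{j(i)}$. Therefore
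$$\frac{M'}M=1-\frac{2\eta(2+d_i)}n,\qquad \frac{\|z'-z\|_2}{M}\le2.2\sqrt2\,\eta,\qquad \frac{\|z'\|_2^2}{M^2}\le Y^2-4\eta d_i+10\eta^2 .$$
The first two claims follow.

Let $B$ be a side and $B_t=\{j\in B:u_j>t\}$. In a connected regular bipartite graph, a nonempty proper subset of a side has more neighbors than elements. Hence
$$\sum_{i\notin B}u_{j(i)}-\sum_{j\in B}u_j=\int\big(|\mathcal N(B_t)\setminus B|-|B_t|\big)\,dt\ \ge\ \max_Bu-\min_Bu\ \ge\ \max_B|u| .$$
Adding the two sides gives $\sum_id_i\ge\|u\|_\infty\ge Y/\sqrt n$. By concavity of the square root,
$$\mathbb E[Y'\mid x]\le(1+5\eta/n)\big(Y-2\eta n^{-3/2}+5\eta^2/Y\big).$$
For $Y\in[Y_*/2,Y_*]$, both $5\eta Y/n$ and $5\eta^2/Y$ are at most $\eta n^{-3/2}/2$. ∎

**Theorem 1 (*Rate from the two-level hot start*).** Let $0<\eta\le1/(200n^2)$. With probability at least $1-2K\exp(-1/(320\eta n^2))$, SGS-CD satisfies
$$\|x^k\|_\infty\le25nR\,(1-3\eta/n)^k\qquad\text{for all }k\le K .$$

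*Proof.* Initially $20nR\le M\le22nR$ and $Y\le Y_*/2$. Let $t=1/(16\eta n^{3/2})$. By Lemma 2 and $e^v\le1+v+v^2$ for $|v|\le1$, the process $e^{tY}$ is a supermartingale while $Y\in[Y_*/2,Y_*]$.

An excursion above $Y_*/2$ starts at or below $Y_*/2+4\eta$. It therefore exceeds $Y_*$ with probability at most $e^{-t(Y_*/2-4\eta)}\le2e^{-1/(320\eta n^2)}$. There are at most $K$ excursions. If none exceeds $Y_*$, the claim follows from $\|x\|_\infty\le1.1M$ and Lemma 2. ∎

**Remark 1.** On an even cycle, SU-CD satisfies $\mathbb Ex^{k+1}=(I-\frac\eta nAA^T)\mathbb Ex^k$. With $a=\psi$ and the same start and stepsize, this gives $\mathbb E\|x^k\|_2\ge(1-4\pi^2\eta/n^3)^k\|\psi\|_2$. The ratio of the two rates is thus at least $3n^2/(4\pi^2)$, although $N_{\max}=2$. For $\eta=n^{-3}$ and large $n$, it persists for $e^{\Omega(n)}$ iterations.

### 4.2 Sparse hot start

To decay faster with small steps, we put the large values on a small fraction of the nodes, each of which is then contacted very often. From now on $\mathcal G$ is $N$-regular and $P$ is its adjacency matrix divided by $N$.

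**Definition 1 (*Two-step conductance*).**
$$\phi(\mathcal G)=\min_{\emptyset\ne S\subsetneq\mathcal V}\ \frac{n\,\mathbf 1_S^TP^2\mathbf 1_{\mathcal V\setminus S}}{|S|\,(n-|S|)} .$$

This quantity lies between the spectral gap of $P^2$ and 1. For absolute constants $\alpha\le1/20$ and $C_0$ chosen below, set
$$\Gamma=\lceil C_0\log n\rceil,\qquad\kappa=N^{-1/13},\qquad p=\kappa^8,\qquad\eta=\frac{\alpha p}{20\Gamma},\qquad H=NR .$$

> **Algorithm 1** SGS-CD with a sparse hot start
>
> 1. Each node independently becomes *hot* or *cold*, with probability $p$ each, and otherwise *neutral*. Hot and cold nodes are called *hubs*, and hot and cold are their *colors*.
> 2. Each hub $j$ draws $\hat h_j$ with density $2(1-h)$ on $[0,1]$. It sets $b_j=He^{-\eta\hat h_j}$ if hot and $b_j=-He^{-\eta\hat h_j}$ if cold. Each neutral node $j$ draws $b_j$ uniformly from $[-\eta H/2,\eta H/2]$.
> 3. Starting from $\lambda=\mathbf 0$, each node $j$ adds $A_{j\ell}b_j/N_j^0$ to $\lambda_\ell$ on the edge $\ell$ to each of its $N_j^0$ neutral neighbors. The result is $\lambda^0$.
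> 4. Run SGS-CD with stepsizes $\eta^k=\eta\xi^k$, where the $\xi^k$ are independent and uniform on $[0,1]$.

In step 3, node $j$ takes the amount $b_j$ in equal parts from its neutral neighbors. The initialization is local and uses only $n$, $N$ and $R$. Table 1 lists the further scales used in the analysis.

**Table 1.** Scales used in the analysis

| Symbol | Value | Role |
|---|---|---|
| $\phi$ | $\Gamma^3\kappa$ | assumed lower bound on $\phi(\mathcal G)$ |
| $g$ | $\Gamma^2\kappa$ | tolerated loss of synchronization |
| $\varepsilon$ | $\Gamma\kappa$ | relative sampling error |
| $w$ | $\Gamma\kappa^2$ | width of a bin |
| $q$ | $2pw$ | visits to a bin per node |

We assume throughout that $\phi(\mathcal G)\ge\phi$. Then $\kappa\le\Gamma^{-3}$, and
$$\phi=\Gamma g=\Gamma^2\varepsilon\le1,\qquad g^2\le\varepsilon,\qquad\Gamma^2p^2N=\varepsilon w,\qquad\varepsilon^3pwN=\Gamma^4. \tag{3}$$

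The constants $c>0$ and those in $O(\cdot)$ do not depend on $\alpha$ or $C_0$, and $n$ is large in terms of both. "W.h.p." means with failure probability at most $n^{O(1)}e^{-c\Gamma}$. Each lemma is used together with the events of the earlier ones.

Besides the Chernoff, Hoeffding and Azuma inequalities, we use two standard facts.

- **Renewal theory.** Consider a renewal process with increments uniform on $[0,1]$. If its first point is 0, the expected number of points in $[0,t]$ is $2t+2/3+O(e^{-ct})$ [17]. If its first point has density $2(1-h)$, the process is stationary and this expectation is exactly $2t$.
- **Freedman's inequality** [18]. A martingale with increments bounded by $b$ and total conditional variance at most $V$ deviates by $t$ or more with probability at most $2\exp(-t^2/(2V+2bt))$.

We first express expansion through a family of sets small enough for a union bound.

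**Lemma 3 (*Test sets*).** There is a family $\mathcal T$ of nonempty node sets, depending only on $\mathcal G$ and the parameters and containing $\mathcal V$ and every $\mathcal N_i$, with the following properties.

(a) For each fixed $c>0$ and large $n$, $\sum_{T\in\mathcal T}\exp(-c\varepsilon^2pw|T|)\le e^{-\Gamma}$.

(b) For every nonempty $W\subseteq\mathcal V$ there are $T,T'\in\mathcal T$ with $W\subseteq T$, $T'\subseteq\mathcal N(W)$ and $|T|\le(1+3\varepsilon)|T'|$. If $|T'|\le3n/4$, then moreover $|T|\le(1-\phi/5)|T'|$.

*Proof.* Build $U\subseteq W$ greedily, adding a node as long as one has more than $\varepsilon N$ neighbors outside $\mathcal N(U)$. Put $T'=\mathcal N(U)$, so that $|T'|\ge\max(N,\varepsilon N|U|)$. Let $\pi=P\mathbf 1_{T'}$. The set $T=\{j:\pi_j\ge1-\varepsilon\}$ contains $W$, and
$$(1-\varepsilon)^2|T|\le\|\pi\|_2^2=|T'|-\mathbf 1_{T'}^TP^2\mathbf 1_{\mathcal V\setminus T'}\le|T'|\big(1-\phi(1-|T'|/n)\big).$$
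This gives (b), which remains true if we enlarge $T$ by a fixed rule to size $\lceil|T'|/2\rceil$ whenever it is smaller.

Let $\mathcal T$ consist of $\mathcal V$ and all the sets so obtained. Singletons $W$ give the neighborhoods. Both $T$ and $T'$ are determined by $U$, so by (3) the sum in (a) is at most $3\sum_{u\ge1}n^ue^{-c\Gamma^4u/2}\le e^{-\Gamma}$. ∎

Next we describe the synchronized state that the algorithm maintains.

**Definition 2 (*Depths, fronts and good times*).** The *depth* of a hub is $h_j=\eta^{-1}\log((H+R)/|x_j|)$. The *fronts* $y_i^+$ and $y_i^-$ of a node $i$ are the smallest depths among its hot and its cold neighbors. Let
$$y^\pm=\min_iy_i^\pm,\qquad y=\min(y^+,y^-),\qquad s=\eta(H+R)e^{-\eta y}.$$
We write $y(k)$ and $s_k$ for the values at time $k$. A time is *good* if

- (G1) all fronts are at most $y+g$;
- (G2) every neutral node has $|x_i|\le(1+\alpha)s$;
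- (G3) hot hubs are positive, cold hubs are negative, and all depths are at most $y+4\Gamma$.

Let $\tau$ be the minimum of $n^3$ and the first time that is not good.

Our goal is to show that $\tau$ is itself good. At a good time $\|x\|_\infty=s/\eta$, and the largest and smallest values around node $i$ belong to the hubs at its two fronts. Their midpoint is
$$m_i=\frac s{2\eta}\Big(e^{-\eta(y_i^+-y)}-e^{-\eta(y_i^--y)}\Big),\qquad|m_i|\le gs/2. \tag{4}$$
Node $i$ picks the hot hub if $x_i<m_i$ and the cold hub if $x_i>m_i$. We say that the chosen hub is *served* at its current depth. By (2), an iteration from a good time takes one of two forms.

- **A neutral node activates.** It moves toward the chosen hub by $\xi^ks(1+O(\eta))$, where the last factor does not depend on $\xi^k$. The depth of the hub grows by $\xi^k(1+O(\eta))$.
- **A hub activates.** It picks a hub of the other color, and both depths grow by an amount in $[0.9\xi^k,3]$. We call this a *collision*.

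In particular, up to time $\tau$ hubs keep their signs, depths do not decrease, and neutral nodes move only when they activate.

**Lemma 4 (*Initial state*).** W.h.p. the following hold.

(a) Every $T\in\mathcal T$ contains $(1+O(\varepsilon))p|T|$ hubs of each color. The total numbers of hot and cold hubs differ by at most $\sqrt{\Gamma pn}$.

(b) At time 0, hubs have $h_j=\hat h_j+o(\varepsilon w)$ and neutral nodes have $x_i=b_i+o(\varepsilon\eta H)$.

(c) All initial fronts lie in $[0,2w]$, $s_0=(1+O(\varepsilon))\eta H$, and time 0 is good.

*Proof.* Part (a) follows from the Chernoff bound and Lemma 3(a).

A hub has $x_j=b_j+a_j-\bar a$, so $h_j\ge0$ and $h_j-\hat h_j=O(1/(\eta N))=o(\varepsilon w)$. A neutral node has
$$x_i-b_i=a_i-\bar a-\sum_{j\in\mathcal N_i}b_j/N_j^0 .$$
Given the set of hubs and all the $|b_j|$, the signs of the $b_j$ are independent and fair. When each neighborhood has $O(pN)$ hubs, the squares of the summands add up to $O(H^2p/N)$. By Hoeffding's inequality the sum is w.h.p. $O(H\sqrt{\Gamma p/N})$. Both this and $R$ are $o(\varepsilon\eta H)$, which proves (b).

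Given (a), a neighborhood has no hub of a given color with $\hat h_j\le w$ with probability at most $e^{-pwN/2}$. Together with (b), this gives (c). ∎

**Lemma 5 (*Speed*).** W.h.p., whenever $0\le k\le k+t\le\tau$,
$$\frac t{10pn}-6\Gamma\le y(k+t)-y(k)\le\frac{6t}{pn}+5\Gamma, \tag{5}$$
$$s_{k+t}\le s_k\le(1+\alpha/2)\,s_{k+t}\qquad\text{if }t\le\Gamma n. \tag{6}$$
Moreover, (G2) and (G3) hold at time $\tau$.

*Proof.* W.h.p. the following hold during the first $n^3$ iterations:

- (E1) any $t$ consecutive $\xi^k$ sum to at least $t/3-\Gamma$;
- (E2) no node activates more than $\Gamma$ times in $n$ consecutive iterations;
- (E3) every node activates with $\xi^k\ge1/2$ in any $\Gamma n$ consecutive iterations.

There are between $pn$ and $3pn$ hubs. Each iteration adds between $0.9\xi^k$ and 6 to their total depth, and up to time $\tau$ their mean depth lies in $[y,y+5\Gamma]$. With (E1), this gives (5). Then (6) follows from $\eta(6\Gamma/p+5\Gamma)\le7\alpha/20$.

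By (4), an activated neutral node has $|x_i'|\le\max(|x_i|,(1+g)s)$, and $|x_i'|\le(1+g)s$ if $\xi^k\ge1/2$. Also $|x_i^0|\le s_0$. By (E3), $|x_i^\tau|\le(1+g)s_k$ for some $k\in[\tau-\Gamma n,\tau]$, and (6) gives (G2).

Consider a hub that was served in the last $n$ iterations. Just after its last service its depth was at most $y(\tau)+4$, and by (E2) it has gained at most $3\Gamma$ since. If $\tau\le n$, a hub that was never served has depth at most $2+3\Gamma$. If $\tau>n$, a hub not served in the last $n$ iterations would have depth at most $y(\tau-n)+7\Gamma$. By (5) this is less than $y(\tau)$, which is impossible. This proves (G3). ∎

It remains to prove (G1). We show that the supply of hubs and the demand for them are both evenly spread over the graph, and then that the greedy rule pulls the fronts together.

For $r=0,1,\dots$, *bin $r$* is the interval $[rw,(r+1)w)$. A hub *visits* the bin once for each depth in the bin that it takes. For a fixed color, a set has *cleared* the bin if all its hubs of that color have depth at least $(r+1)w$.

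**Lemma 6 (*Even supply*).** W.h.p., for each color, bin, $T\in\mathcal T$ and time $k\le\tau$, the hubs of that color in $T$

(a) have made at most $(1+O(\varepsilon))q|T|$ visits to the bin;

(b) have been served at least $(1-O(\varepsilon))q|T|$ times in the bin, if $T$ has cleared it.

*Proof.* Condition on the outcome of step 1, assumed to satisfy Lemma 4(a). Fix a color and a bin $r$.

If $rw\le7\Gamma$, put $k_0=0$ and $z_j=\hat h_j$. Otherwise, let $k_0$ be the first time before $\tau$ with $y\ge rw-6\Gamma$. If there is no such time, no hub reaches the bin by time $\tau$ and there is nothing to prove. If there is, condition on the history up to $k_0$ and let $z_j$ be the depth of $j$ at that time. By (G3) at time $k_0-1$, $z_j\in[rw-6\Gamma,rw-\Gamma]$.

In both cases, (5) shows that $\mathcal V$ clears the bin within $\lceil140\Gamma pn\rceil\le n$ iterations after $k_0$, unless $\tau$ comes first. We call these iterations, cut off at $\tau$, the *window*.

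*Ideal depths.* Give each hub $j$ of our color an independent list $\xi_{j,1},\xi_{j,2},\dots$ of independent uniform variables. From time $k_0$ on, whenever $j$ is served, read $\xi^k$ from its list. This does not change the law of the process, because the neighbor is chosen before $\xi^k$ is used. The *ideal depths* $z_j+\xi_{j,1}+\dots+\xi_{j,l}$, $l\ge0$, form independent renewal processes.

Let $I^+$ and $I^-$ be the bin enlarged and shrunk by $\varepsilon w$ at both ends. Let $X_j^\pm$ count the ideal depths of $j$ in $I^\pm$. The renewal facts give $\mathbb EX_j^\pm=2w(1+O(\varepsilon))$, provided $C_0$ is large enough that $e^{-c\Gamma}\le1/n$.

For $l\ge1$ we have $\Pr(X_j^\pm>l\mid X_j^\pm\ge l)\le2w$. Hence $\mathbb Ee^{tX_j^\pm}\le\exp(t\,\mathbb EX_j^\pm+O(t^2w))$ for $|t|\le1$. Summing over the hubs of our color in $T$, the Chernoff method gives
$$\sum_jX_j^\pm=(1+O(\varepsilon))q|T| \tag{7}$$
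with failure probability $O(e^{-c\varepsilon^2pw|T|})$.

W.h.p. the first $20\Gamma$ entries of every list sum to at least $8\Gamma$. Every hub is then past the bin after $20\Gamma$ services. Using (E2), each hub has $O(\Gamma)$ visits to the bin and $O(\Gamma)$ ideal depths in $I^+$.

Suppose that a hub takes part in no collision in the window. Over these services its true and ideal depths differ by at most $O(\Gamma\eta)+o(\varepsilon w)\le\varepsilon w$. It therefore visits the bin at most $X_j^+$ times, and it is served there at least $X_j^-$ times before passing it.

*Collisions.* A collision that involves a hub of $T$ requires the activation of that hub or of a hub adjacent to it. There are $O(p^2N|T|)$ such nodes. Their number of activations in the window is dominated by a binomial variable of mean
$$O(\Gamma p^3N|T|)=O(\varepsilon pw|T|/\Gamma),$$
by (3). It is therefore $O(\varepsilon pw|T|/\Gamma)$, except with probability $e^{-\varepsilon pw|T|/\Gamma}\le e^{-\varepsilon^2pw|T|}$. Each affected hub changes the counts by $O(\Gamma)$, for a total of $O(\varepsilon q|T|)$.

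Combine this with (7). Then take a union bound over $\mathcal T$, using Lemma 3(a), and over the at most $n^5$ bins that can be reached. ∎

**Lemma 7 (*Even demand*).** If $\alpha$ is a small enough absolute constant, then w.h.p. the following hold at every time $k<\tau$.

(a) For each color and each $T\in\mathcal T$, the number of nodes of $T$ that would pick that color if activated is $(1/2+O(g))|T|$.

(b) If $m_i\ge gs/8$ for all $i$, at least $(1/2+g/20)n$ nodes would pick a hot hub. The symmetric statement holds for cold hubs.

*Proof.* Fix $T$, and let $T_0$ be its set of neutral nodes, so that $|T_0|=(1-O(p))|T|$. Let $\mu_k$ be the empirical distribution of $(x_i^k)_{i\in T_0}$. Let $\nu_k$ be the law of $x_i^k\pm s_k\xi$, where $i$ is uniform in $T_0$, $\xi$ is uniform on $[0,1]$, and the sign is the direction in which $i$ would move. Let $\nu_{-1}$ be uniform on $[-s_0/2,s_0/2]$. We write $\mu(G)=\int G\,d\mu$.

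*Step 1: $\mu_k$ is close to a mixture of recent $\nu_t$.* For fixed $z$, the process $X_k=\mu_k((-\infty,z])$ satisfies, before $\tau$,
$$X_{k+1}=(1-1/n)X_k+\tfrac1n\big(\nu_k((-\infty,z])+O(\eta)\big)+\zeta_k .$$
Here the $\zeta_k$ are martingale differences bounded by $2/|T_0|$, with conditional variance at most $1/(n|T_0|)$. After unrolling the recursion, the martingale term has total conditional variance at most $1/|T_0|$. By Freedman's inequality it is at most $\varepsilon$ in absolute value, except with probability $2e^{-c\varepsilon^2|T|}$. Hoeffding's inequality and Lemma 4 likewise give $X_0=\nu_{-1}((-\infty,z])+O(\varepsilon)$. Terms older than $\Gamma n$ iterations have total weight at most $e^{-\Gamma}$.

Take a union bound over $T$, $k$ and the thresholds $z=\pm H(1+\varepsilon)^{-l}$, $0\le l\le n^5$. At these thresholds, the distribution function of $\mu_k$ is within $O(\varepsilon)$ of that of a mixture $\bar\nu_k$ of the $\nu_t$ with $\max(-1,k-\Gamma n)\le t<k$.

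By (6), both measures are supported in $[-2s_k,2s_k]$. The thresholds have mesh $O(\varepsilon s_k)$ there, because $s_k\ge He^{-n^3}$. Since $\bar\nu_k$ has density at most $1/s_k$, the estimate extends to all $z$. Hence
$$\mu_k(G)=\bar\nu_k(G)+O(\varepsilon),\qquad\mu_k(J)\le|J|/s_k+O(\varepsilon) \tag{8}$$
for every function $G$ of total variation $O(1)$ on $[-2s_k,2s_k]$ and every interval $J$.

*Step 2: $\mu_k$ is almost symmetric.* Let $\chi_z(x)=\operatorname{sign}(x)\mathbf 1\{|x|>z\}$ and $\Delta=\max_{k<\tau}\sup_{z\ge0}|\mu_k(\chi_z)|$. An odd function $G$ that is Lipschitz on $(0,\infty)$ equals $G(0+)\chi_0+\int_0^\infty G'(z)\chi_z\,dz$. By (G2),
$$|\mu_t(G)|\le\Delta\Big(|G(0+)|+\int_0^{(1+\alpha)s_t}|G'|\Big). \tag{9}$$

Define $\mathcal K_sG(x)=\mathbb E\,G(x-\operatorname{sign}(x)s\xi)$. By (4) and (8), all but an $O(g)$ fraction of $T_0$ would move in the direction $-\operatorname{sign}(x_i)$. So for odd $G$ with $|G|\le1$, we have $\nu_t(G)=\mu_t(\mathcal K_{s_t}G)+O(g)$ for $t\ge0$, and $\nu_{-1}(G)=0$.

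Apply this and (8) twice. Up to $O(g)$, the value $\mu_k(\chi_z)$ is an average of zeros and of terms $\mu_{t'}(v)$, where
$$u=\mathcal K_s\chi_z,\qquad v=\mathcal K_{\tilde s}u,\qquad s=s_t,\qquad\tilde s=s_{t'}\in[s,(1+\alpha)s].$$
For $x>0$ we have $u(x)=s^{-1}\int_{|x-s|}^x\chi_z$. Thus $|u|\le1$, $u$ is $(2/s)$-Lipschitz on $(0,\infty)$, and $u(s-x)=-u(x)$ on $(0,s)$.

This antisymmetry makes $v$ small. First, $|v(0+)|=\tilde s^{-1}|\int_0^{\tilde s}u|\le\alpha$. Second, on $(0,s)$,
$$|v'(x)|=|u(\tilde s-x)-u(s-x)|/\tilde s\le2\alpha/\tilde s .$$
Third, $|v'|\le2/\tilde s$ on $(s,(1+\alpha)\tilde s)$, an interval of length at most $2\alpha\tilde s$. By (9), $\Delta\le7\alpha\Delta+O(g)$. Hence $\Delta=O(g)$, and the case $z=0$ gives (a).

*Step 3: a sharper bound for $T=\mathcal V$.* If $X$ is uniform on an interval of length $s$ with center $m$, then
$$\mathbb E[\operatorname{sign}X-2X/s]=-2\operatorname{sign}(m)\,(|m|/s-1/2)_+ .$$
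For a node at $x$ that moves in the direction $-\operatorname{sign}(x)$, this equals $-2\operatorname{sign}(x)(|x|/s-1)_+$. By (9), the $\mu_t$-average of that function, with $s=s_t$, is $O(\alpha g)$. Each of the remaining $O(g)$ fraction of nodes contributes at most $g$ in absolute value. Also, $\nu_t$ has mean $O(gs_t)$ by Step 2, so by (6) replacing $s_t$ with $s_k$ costs $O(\alpha g)$. Using (8) and $g^2\le\varepsilon$,
$$\mu_k(\operatorname{sign}x-2x/s_k)=O(\alpha g+\varepsilon).$$

The entries of $x$ sum to zero, and every hub has $|x_j|=s_k/\eta-O(\Gamma s_k)$. By Lemma 4(a), the mean of $\mu_k$ is therefore $O\big(\sqrt{\Gamma pn}/(\eta n)+p\Gamma\big)s_k=o(\varepsilon s_k)$. We now fix $\alpha$ so small that $|\mu_k(\operatorname{sign})|\le g/100$.

Finally, let $J=(0,gs_k/8)$. For a node with $gs_t\le|x_i^t|\le(1-g)s_t$, the interval used in $\nu_t$ covers $J$. By (8), such nodes form at least two thirds of $T_0$. Every $\nu_t$ in the mixture, including $\nu_{-1}$, thus has $\nu_t(J)\ge g/16$. Consequently
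$$\mu_k\big((-\infty,gs_k/8)\big)\ge\tfrac12-\tfrac g{200}+\tfrac g{16}-O(\varepsilon),$$
which proves (b). ∎

The next lemma is where the greedy choice synchronizes the network. Hubs that lag behind receive more than their share of the demand, and hubs that run ahead receive less.

**Lemma 8 (*Synchronization within a color*).** W.h.p., $y_i^\pm\le y^\pm+2\varepsilon$ for all nodes $i$ and all times $k\le\tau$.

*Proof.* We treat the hot hubs and write $y_i$ for $y_i^+$. Let $\omega=\varepsilon/(2qn)$, so that $1\le1/(2\omega)\le n$. Define
$$\Phi=\sum_{j\text{ hot}}e^{-h_j/\kappa},\qquad\Psi=\frac1{2\omega}+\sum_{\text{past hot services}}e^{h/\kappa},$$
where $h$ is the depth at which the service took place. We will show that $\Phi\Psi$ stays small. Note that $w/\kappa=\varepsilon$.

Fix a time before $\tau$ at which the estimates of Lemmas 6 and 7(a) hold. We use the following notation:

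- $D$ is the set of nodes that would pick a hot hub, and $S_r=\{i:y_i<(r+1)w\}$;
- $W_r$ is the set of hot hubs now in bin $r$, and $u_r$ is the number of past hot services in bin $r$;
- $r_*$ is the first bin not cleared by any member of $\mathcal T$ of size above $n/2$;
- $\Phi_1$ is the part of $\Phi$ from bins $r<r_*$, and $\Psi_1$ is the part of $\Psi$ from services in bins $r\ge r_*$.

*Drift of $\Phi$.* If $W_r\ne\emptyset$, apply Lemma 3(b) to it. Then $T'\subseteq S_r$, and Lemma 6(a) gives $|W_r|\le(1+O(\varepsilon))q|T|$.

For $r<r_*$, Lemma 6(b) gives $u_r\ge(1/2-O(\varepsilon))qn$. Since $u_r+|W_r|$ is at most the total number of visits to the bin, $|W_r|\le0.6qn$. So for these bins either $|T'|\le3n/4$ and $|T|\le(1-\phi/5)|T'|$, or else $|T'|\ge1.25|W_r|/q$. Lemma 7(a), applied to $T'$, now gives for every $r$
$$|D\cap S_r|\ge\frac{|W_r|}{2q}\Big(1-O(g)+\frac\phi5\mathbf 1\{r<r_*\}\Big).$$

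Activating $i\in D$ lowers $\Phi$ in expectation by at least $e^{-y_i/\kappa}(1-\mathbb Ee^{-0.9\xi/\kappa})\ge(1-\varepsilon)e^{-y_i/\kappa}$. Also, $e^{-y_i/\kappa}=(1+O(\varepsilon))\,\varepsilon\sum_{r:\,i\in S_r}e^{-\varepsilon r}$. Averaging over $i$, conditionally on the past,
$$\mathbb E[\Phi-\Phi']\ge\omega\big[(1-O(g))\Phi+\tfrac\phi5\Phi_1\big]. \tag{10}$$

*Drift of $\Psi$.* If $\mathcal V\setminus S_r\ne\emptyset$, apply Lemma 3(b) to it. The resulting $T'$ has cleared bin $r$. Hence $u_r\ge(1-O(\varepsilon))q|T'|$, and $|T'|\le n/2$ if $r\ge r_*$. Lemma 7(a), applied to $T$, gives
$$|D\setminus S_r|\le\frac{u_r}{2q}\Big(1+O(g)-\frac\phi5\mathbf 1\{r\ge r_*\}\Big).$$
Activating $i\in D$ raises $\Psi$ by $e^{y_i/\kappa}=(1+O(\varepsilon))\big(1+\varepsilon\sum_{r:\,i\notin S_r}e^{\varepsilon r}\big)$, and $|D|/n=1/2+O(g)$. Therefore
$$\mathbb E[\Psi'-\Psi]\le\omega\big[(1+O(g))\Psi-\tfrac\phi5\Psi_1\big]. \tag{11}$$

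*The product.* Let $Z=\Phi\Psi$. Since $\Phi'\le\Phi$ and $\Psi'\ge\Psi$, we have $Z'\le\Phi'\Psi+\Phi(\Psi'-\Psi)$. By (10) and (11),
$$\mathbb EZ'\le Z\Big(1+\omega\Big[O(g)-\frac\phi5\Big(\frac{\Phi_1}\Phi+\frac{\Psi_1}\Psi\Big)\Big]\Big).$$
Now $\Phi-\Phi_1\le ne^{-\varepsilon r_*}$ and $\Psi-\Psi_1\le2n^3e^{\varepsilon r_*}$. If $Z>8n^4$, one of the two ratios is therefore at least $1/2$, and $\mathbb EZ'\le Z$ because $\phi=\Gamma g$. Otherwise $\mathbb EZ'\le2Z\le Z+8n^4$.

Stop $Z$ at $\tau$, or earlier at the first time that one of the estimates used above fails, with their constants fixed. This is a stopping time, and w.h.p. it equals $\tau$. Initially $Z\le n^2$, so the stopped process has expectation at most $9n^7$ at every time. By Markov's inequality and a union bound, w.h.p. $Z\le e^\Gamma$ up to time $\tau$.

Finally, $\Phi\ge e^{-y^+/\kappa}$. If $y_i\ge w$, then $\mathcal N_i$ has cleared the bin just below the one containing $y_i$, so Lemma 6(b) gives $\Psi\ge e^{(y_i-2w)/\kappa}$. If $y_i<w$, the same bound follows from $\Psi\ge1$. Hence $y_i-y^+\le\Gamma\kappa+2w\le2\varepsilon$. ∎

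**Lemma 9 (*Synchronization between colors*).** W.h.p., $|y^+-y^-|\le g/2$ at time $\tau$.

*Proof.* By Azuma's inequality, w.h.p. the number of hot services in any $t$ consecutive iterations before $\tau$ is within $\sqrt{\Gamma t}$ of the sum of their conditional probabilities.

Suppose that $y^--y^+>g/2$ at time $\tau$; the other case is symmetric. Let $k_0<\tau$ be the last time with $y^--y^+\le g/3$, which exists by Lemma 4(c). Put $t=\tau-k_0$. Strictly between $k_0$ and $\tau$, Lemma 8 and (4) give $m_i\ge gs/8$ for all $i$. By Lemma 7(b), the number $t_+$ of hot services in these $t$ iterations satisfies
$$t_+\ge(1/2+g/20)(t-1)-\sqrt{\Gamma t}\ge(1/2+g/25)t-O(\Gamma/g).$$

By Lemma 8, these services take place at depths in $[y^+(k_0),y^+(\tau)+2\varepsilon]$. Every bin inside $(y^-(k_0)+2\varepsilon,y^-(\tau)]$ had no cold service before $k_0$, and all cold hubs have passed it by time $\tau$. Lemma 6 with $T=\mathcal V$ gives
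$$y^+(\tau)-y^+(k_0)\ge\frac{(1-O(\varepsilon))\,t_+}{2pn}-O(\varepsilon),\qquad y^-(\tau)-y^-(k_0)\le\frac{(1+O(\varepsilon))(t-t_+)}{2pn}+O(\varepsilon).$$
So $y^--y^+$ grew by at most
$$O(\varepsilon)+\frac{(O(\varepsilon)-2g/25)\,t+O(\Gamma/g)}{2pn}\le O(\varepsilon).$$
But it grew by more than $g/6=\Gamma\varepsilon/6$, a contradiction. ∎

**Theorem 2 (*Rate from the sparse hot start*).** There are absolute constants $\alpha,C_0,n_0$ such that the following holds. Let $\mathcal G$ be $N$-regular on $n\ge n_0$ nodes, with $\phi(\mathcal G)\ge\Gamma^3N^{-1/13}$, where $\Gamma=\lceil C_0\log n\rceil$. For any data with $|a_i-\bar a|\le R$, with probability at least $1-1/n$, Algorithm 1 satisfies
$$\max_i|\theta_i^k-\bar a|\le2NR\,\exp\Big(-\frac{\alpha k}{200\,\Gamma n}\Big)\qquad\text{for all }k\le n^3 .$$
In particular, for $e^{-n}\le\delta\le1$, all nodes are within $\delta R$ of the solution after $O(n\log n\,\log(n/\delta))$ iterations.

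*Proof.* Choose $C_0$ so that the failure probabilities of Lemmas 4–9 sum to at most $1/n$. At time $\tau$, Lemma 5 gives (G2) and (G3). Lemmas 8 and 9 show that every front is at most $y+g/2+2\varepsilon\le y+g$, which is (G1). So $\tau$ is good, and hence $\tau=n^3$ and all times up to $n^3$ are good. By (5),
$$\|x^k\|_\infty=(H+R)e^{-\eta y(k)}\le(N+1)R\,e^{6\eta\Gamma}\,e^{-\eta k/(10pn)} .$$
Substituting $\eta=\alpha p/(20\Gamma)$ gives the claim. ∎

**Remark 2.** From a data-independent start, $n/2$ iterations are needed just to involve every node. Theorem 2 is therefore optimal up to its logarithmic factors. Since (2) never increases $\|x\|_\infty$, the accuracy reached is never lost.

## 5 Comparison on Ring Lattices

We now check that Theorem 2 covers networks on which the barrier of Lemma 1 is polynomially larger than $n$.

**Lemma 10.** The ring lattice has $\phi(\mathcal G)\ge N/(32n)$.

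*Proof.* Fix $S$. The function $b(t)=|S\setminus(S+t)|$ is even and subadditive on $\mathbb Z_n$, and its average is $|S|(n-|S|)/n$. The number of edges leaving $S$ is $e_S=\sum_{0<|t|\le N/2}b(t)$.

For $0<t\le N/2$, averaging $b(t)\le b(t')+b(t-t')$ over $1\le t'\le N/2$ gives $b(t)\le4e_S/N$. Every shift is a sum of at most $2n/N$ shifts of length at most $N/2$. Hence $|S|(n-|S|)/n\le8ne_S/N^2$.

Adjacent nodes have at least $N/2-1\ge N/4$ common neighbors, so $\mathbf 1_S^TP^2\mathbf 1_{\mathcal V\setminus S}\ge e_S/(4N)$. The two bounds give the claim. ∎

**Corollary 1 (*Polynomial separation*).** Let $n$ be large, and consider the ring lattice whose degree $N$ is the smallest even integer above $n^{13/14}\log^3n$. For any data with $R=1$, Algorithm 1 reaches $\|x\|_\infty<1/4$ in $O(n\log^2n)$ iterations with probability at least $1-1/n$. With stepsizes in $[0,1/2]$, the same guarantee requires $\Omega(n^{8/7}/\log^6n)$ iterations for

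- any selection rule, including SGS-CD, started at $\lambda^0=\mathbf 0$;
- any scheme, including SU-CD, whose start, edges and stepsizes are independent of the data.

*Proof.* We have $N^{14/13}\ge n\log^{42/13}n\ge32n\Gamma^3$ for large $n$, so Lemma 10 gives the hypothesis of Theorem 2. The lower bounds are Lemma 1. ∎

On these networks randomized gossip has rate $\Theta(N^2/n^3)$. The guarantees of accelerated gossip [8, 9] are then of order $n^2/N=n^{15/14-o(1)}$ iterations per constant-factor reduction of the error. The corresponding figure in Theorem 2 is $O(n\log n)$.

## 6 Discussion

The initial dual vector is a design parameter of the local Gauss-Southwell rule. The factor $N_{\max}$ in [1–3] compares worst-case single iterations, and it does not limit the speedup over many iterations. A hot start increases the initial error by a polynomial factor, which costs one logarithm. In return, on the graphs of Theorem 2, the spectral gap disappears from the rate.

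Our bounds count iterations, as in [1]. On a broadcast medium where nodes overhear their neighbors, an iteration costs $O(1)$ transmissions [3]. On point-to-point links, the activated node must still poll its $N$ neighbors, and we claim no saving in messages there. The results are also asymptotic. We have not optimized the exponent $1/13$ or the logarithms, and the hypothesis of Theorem 2 is met only by very large networks.

Two questions remain open. The random stepsizes spread the hubs evenly over depths and make the neutral values almost symmetric; we do not know whether Theorem 2 holds with a constant stepsize. Our proofs also use that all $f_i$ are quadratics with the same curvature. For general smooth and strongly convex functions, hubs in different regions would advance at different speeds, and the hot start would have to compensate for this.
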